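\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\pt}{\partial_t}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\uni}{\mathfrak{u}}

\title{Wasserstein uncertainty propagation follows from one inequality:\\ a harmonic mean perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Wasserstein uncertainty propagation (WUP) theorem of Mimikos-Stamatopoulos, Zhang and Katsoulakis. The theorem bounds the distance between two solutions of Fokker--Planck equations by the distance between their initial laws and the $L^2$ distance between their drifts. We control the drift error by differentiating $pq/(p+q)$ along the two equations and completing a square. The initial error needs no second estimate, because a moving translation turns it into a drift error. The proof uses no backward equation, Bernstein estimate, maximum principle or change of measure, and it applies to measure-valued solutions. It gives all three WUP inequalities with explicit constants, and the coefficient of the drift error depends on neither the time horizon nor the Lipschitz constant of the drift. The generalization bounds for score-based generative models under explicit and denoising score matching follow in a few lines.
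\end{abstract}

\tableofcontents

\section{Introduction}

A score-based generative model (SGM) \cite{song} runs a diffusion whose drift and initial law are both approximate. The \emph{Wasserstein uncertainty propagation} (WUP) theorem, which is the main result of Mimikos-Stamatopoulos, Zhang and Katsoulakis \cite[Theorem 3.1]{mzk}, measures the effect of these two errors in total variation and in the Wasserstein-1 distance $\bd_1$. It asks for regularity of the learned drift only, and its constants involve the Lipschitz constant $L$ of that drift through $\sqrt L$. A Gr\"onwall argument on $[0,T]$ would give $e^{LT}$.

Avoiding this exponential is the main difficulty. In \cite{mzk} it is done by solving a backward equation, transforming it into a Hamilton--Jacobi--Bellman equation, differentiating that equation, and running two Bernstein maximum principle arguments. We replace these steps by one inequality: if two solutions start from the same law, their $L^1$ distance is at most the $L^2$ distance between their drifts.

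\subsection*{Contributions}

\begin{itemize}
\item We prove this inequality (Lemma~\ref{lem:key}) from the product rule, Jensen's inequality and Cauchy--Schwarz. The computation is done on Gaussian convolutions of the solutions, so it needs no regularity theory.

\item We deduce all three WUP estimates (Theorem~\ref{thm:wup}) from the lemma and one explicit translation. This includes the $\bd_1$ estimate with a constant independent of $T$, as stated in \cite{mzk}. In the proof given there, the Cauchy--Schwarz step leaves a factor $\sqrt T$ on the drift error.

\item We recover the generalization bounds \cite[Theorems 3.2 and 3.3]{mzk} (Theorems~\ref{thm:esm} and~\ref{thm:dsm}). The second no longer involves a density lower bound or a $C^2$ norm of the score.
\end{itemize}

\subsection*{Related work}

Chen, Katsoulakis and Zhang \cite{ckz} give a later, probabilistic treatment of WUP in $\bd_1$. They keep the backward equation and estimate its solution by the Feynman--Kac formula and a coupling. Synchronous coupling gives a short proof that allows degenerate noise, but with the factor $e^{LT}$. On the torus they use a further argument, by reflection coupling, to obtain a Lipschitz bound that decays in time.

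The statement of Lemma~\ref{lem:key} is known. It follows, with a better constant, from Pinsker's inequality and a relative entropy bound. That bound comes either from Girsanov's theorem or from differentiating the entropy; see Bogachev, R\"ockner and Shaposhnikov \cite{brs} and Lacker and Le Flem \cite[Lemma 3.1]{ll}. Our computation follows the pattern of the entropy computation, with the triangular discrimination of Vincze and Le Cam (see \cite{sason}) in place of the entropy. We mollify the measure and its flux together, as in \cite[Section 8.1]{ags}.

The translation comes from the coupling by change of measure of Arnaudon, Thalmaier and Wang \cite{atw}. A deterministic linear shift is used in this way in, for example, \cite[Section 3]{huang}. Treating the initial law and the drift separately is also standard; see \cite[Section 4]{hs}. The closest argument to ours is that of Altschuler and Chewi \cite[Section 4.2]{ac}, who prove shift Harnack inequalities by differentiating a R\'enyi divergence between a smooth positive solution and its moving translate. What we add is the use of a bounded divergence, which makes the argument rigorous for weak solutions at little cost, and the observation that with an exponentially damped shift it proves the whole WUP theorem.

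\section{Background and notation}

Fix $T>0$. The domain $\Omega$ is $\R^d$ or the flat torus $R\T^d$ of radius $R$. We identify functions on the torus with periodic functions on $\R^d$. For probability measures $\mu,\nu$ on $\Omega$, set
\[
\|\mu-\nu\|_{L^1}=\sup_{\|\psi\|_\infty\le1}\int\psi\,d(\mu-\nu),\qquad
\bd_1(\mu,\nu)=\sup_{\Lip\psi\le1}\int\psi\,d(\mu-\nu),
\]
where $\psi$ is bounded and continuous. We write $\Gamma_\delta$ for the heat kernel at time $\delta$.

\begin{rmk}[Meaning of the radius]
The proof in \cite{mzk} uses that every point of the torus is within distance $R$ of the origin, that is, that the diameter is at most $R$. We keep this convention. For a torus of side length $a$, our estimates apply with $R=a\sqrt d/2$.
\end{rmk}

On the torus, a $1$-Lipschitz function is bounded by $R/2$ after subtracting a constant. Hence
\begin{equation}\label{eq:diam}
\bd_1(\mu,\nu)\le \tfrac R2\|\mu-\nu\|_{L^1}.
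\end{equation}

We say that a weakly continuous curve $m(t)$, $0\le t\le T$, of probability measures \emph{has drift $b$} if it solves $\pt m-\Delta m-\dive(mb)=0$ weakly. This means that $b$ is Borel, that it is integrable for $dm(t)\,dt$ on bounded sets, and that
\begin{equation}\label{eq:weak}
\int f\,dm(t)=\int f\,dm(0)+\int_0^t\!\!\int(\Delta f-b\cdot\nabla f)\,dm(s)\,ds
\qquad\text{for all } f\in C_c^\infty(\Omega),\ t\le T.
\end{equation}
We write $\|v\|_{L^2(m)}^2=\int_0^T\!\int|v|^2\,dm(t)\,dt$.

We call $b$ an \emph{$L$-Lipschitz drift} if $\Lip b(t,\cdot)\le L$ for all $t$ and $\int_0^T|b(t,0)|\,dt<\infty$. The second condition follows from the first once a solution $m$ exists, because by weak continuity some ball carries half the mass of every $m(t)$. For such a drift, Picard iteration solves
\begin{equation}\label{eq:sde}
dX_t=-b(t,X_t)\,dt+\sqrt2\,dW_t
\end{equation}
measurably in the initial point. By It\^o's formula, the law of a solution has drift $b$. These are the only facts about diffusions that we use.

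\section{Uncertainty propagation and generalization in SGMs}

\subsection{Wasserstein uncertainty propagation theorem}

\begin{thm}[Wasserstein Uncertainty Propagation]\label{thm:wup}
For $i=1,2$, let $m^i$ have drift $b^i$ and initial law $m_i$. Assume that $b^1$ is $L$-Lipschitz, and put $\cE=\|b^2-b^1\|_{L^2(m^2)}$. Then
\begin{align}
\|m^2(T)-m^1(T)\|_{L^1}&\le\Big(\frac1{\sqrt T}+\sqrt{2L}\Big)\bd_1(m_1,m_2)+\cE,\label{eq:A}\\
\|m^2(T)-m^1(T)\|_{L^1}&\le\|m_1-m_2\|_{L^1}+\cE.\label{eq:B}
\end{align}
If $\Omega=R\T^d$, then also
\begin{equation}\label{eq:C}
\bd_1(m^2(T),m^1(T))\le\big(1+R\sqrt{L/2}\big)\,\bd_1(m_1,m_2)+\tfrac R2\,\cE.
\end{equation}
\end{thm}

To recover \cite[Theorem 3.1]{mzk}, take $L=\|\nabla b^1\|_\infty$. If $\sup_t\|(b^2-b^1)(t)\|_{L^2(m^2(t))}\le\varepsilon_1$, then $\cE\le\sqrt T\varepsilon_1$. The right sides of \eqref{eq:A} and \eqref{eq:B} are then at most
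\[
\sqrt2\,(\sqrt{TL}+1)\Big(\frac{\bd_1(m_1,m_2)}{\sqrt T}+\sqrt T\varepsilon_1\Big)
\quad\text{and}\quad
(\sqrt{TL}+1)\big(\|m_1-m_2\|_{L^1}+\sqrt T\varepsilon_1\big).
\]
If $\cE\le\varepsilon_2$ and $R\ge1$, the right side of \eqref{eq:C} is at most
\begin{equation}\label{eq:oldC}
R^{3/2}(1+\sqrt L)\big(\bd_1(m_1,m_2)+\varepsilon_2\big).
\end{equation}
These are the three bounds of \cite{mzk}, with universal constant $C=\sqrt2$.

\begin{rmk}[Small tori]
A lower bound on $R$ is implicit in \cite{mzk}, whose proof replaces $1+R$ by a multiple of $R$. It cannot be dropped. With $b^1=b^2=0$, $m_1\ne m_2$ and $T\to0$, a bound by $C$ times \eqref{eq:oldC} forces $1\le CR^{3/2}$. Estimate \eqref{eq:C} holds for every $R>0$.
\end{rmk}

\subsection{Robustness under explicit score matching}

Let $\Omega=R\T^d$, let $\uni$ be the uniform law, and let $\pi$ be the data distribution. Write $\eta^\pi(t)=\Gamma_t\star\pi$. Let the learned score $\bs_\theta$ be an $\ell$-Lipschitz drift. Its explicit score matching (ESM) error is
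\[
\cJ(\eta^\pi,\theta)=\|\bs_\theta-\nabla\log\eta^\pi\|_{L^2(\eta^\pi)}^2 .
\]
The generated law $m_g$ starts from $\uni$ and has drift $-2\bs_\theta(T-t,x)$. The factor $-2$, which is omitted in \cite[Theorem 3.2]{mzk}, is what time reversal requires in the convention \eqref{eq:weak}. Put $\lambda_T=2^{-\lfloor T/R^2\rfloor}$.

\begin{thm}[ESM bounds]\label{thm:esm}
If $\cJ(\eta^\pi,\theta)\le e_{nn}$, then
\begin{align*}
\bd_1(\pi,m_g(T))&\le(1+R\sqrt\ell)\,\lambda_T\,\bd_1(\pi,\uni)+R\sqrt{e_{nn}},\\
\|\pi-m_g(T)\|_{L^1}&\le(T^{-1/2}+2\sqrt\ell)\,\lambda_T\,\bd_1(\pi,\uni)+2\sqrt{e_{nn}}.
\end{align*}
\end{thm}

\subsection{Robustness under denoising score matching}

Let $\pi^N$ be the empirical measure of a sample, let $\epsilon>0$ be the early stopping time, and put $\hat\pi=\Gamma_\epsilon\star\pi^N$. As in \cite{mzk}, training by denoising score matching (DSM) is expressed as a bound on $\cJ(\eta^{\hat\pi},\theta)$.

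\begin{thm}[Pointwise DSM bound]\label{thm:dsm}
If $\cJ(\eta^{\hat\pi},\theta)\le e_{nn}$, then
\[
\bd_1(\pi,m_g(T))\le
\underbrace{\sqrt{2d\epsilon}}_{\text{early stopping}}
+\underbrace{(2+R\sqrt\ell)\,\bd_1(\pi^N,\pi)}_{\text{finite sample}}
+\underbrace{(1+R\sqrt\ell)\,\lambda_T\,\bd_1(\pi,\uni)}_{\text{reference measure}}
+\underbrace{R\sqrt{e_{nn}}}_{\text{score}}.
\]
\end{thm}

For $R\ge1$, these two theorems imply the bounds of \cite[Theorems 3.2 and 3.3]{mzk}, since $\lambda_T\le2e^{-(\log2)T/R^2}$ and $\bd_1(\pi^N,\pi)\le\sqrt{R\,\bd_1(\pi^N,\pi)}$.

\section{The harmonic mean controls the drift error}

For probability densities $p$ and $q$, the function $H=pq/(p+q)$ is half their harmonic mean. Its integral is $1/2$ when $p=q$, and the deficit from $1/2$ controls $\|p-q\|_{L^1}$. A common drift preserves $\int H$ and diffusion increases it. The proof below shows that a difference in drifts can decrease it only at a rate quadratic in that difference.

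\begin{lem}\label{lem:key}
Let $\mu$ have an $L$-Lipschitz drift $b$, let $\nu$ have any drift $c$, and suppose that $\mu(0)=\nu(0)$. Then
\[
\|\mu(T)-\nu(T)\|_{L^1}\le\|c-b\|_{L^2(\nu)}.
\]
\end{lem}

\begin{proof}
We may assume that the right side is finite.

\emph{Smoothing.} Fix $\delta>0$ and set
\[
p=\Gamma_\delta\star\mu,\qquad q=\Gamma_\delta\star\nu,\qquad
\tilde b=\frac{\Gamma_\delta\star(b\mu)}{p},\qquad
\tilde c=\frac{\Gamma_\delta\star(c\nu)}{q}.
\]
The densities $p,q$ are positive, smooth in $x$, and equal at $t=0$. Convolving the two equations gives
\begin{equation}\label{eq:pq}
\pt p=\dive(\nabla p+p\tilde b),\qquad \pt q=\dive(\nabla q+q\tilde c).
\end{equation}
Let $Y\sim\nu(t)$ and $Z\sim N(0,2\delta I)$ be independent. Then $Y+Z$ has density $q(t)$, and
\[
(\tilde c-b)(t,Y+Z)=\E\big[c(t,Y)-b(t,Y+Z)\,\big|\,Y+Z\big].
\]
Jensen's inequality and $|b(t,Y)-b(t,Y+Z)|\le L|Z|$ give the first bound below. The second follows in the same way.
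\begin{equation}\label{eq:jensen}
\|\tilde c-b\|_{L^2(q)}\le\|c-b\|_{L^2(\nu)}+L\sqrt{2d\delta T},\qquad
\|\tilde b-b\|_{L^2(p)}\le L\sqrt{2d\delta T}.
\end{equation}

\emph{Completing the square.} Let $H=\frac{pq}{p+q}$, $w=\frac q{p+q}$ and $\xi=\nabla\log\frac qp$. Then
\[
\pt H=w^2\pt p+(1-w)^2\pt q,\qquad wp=(1-w)q=H,\qquad \nabla w=w(1-w)\xi.
\]
Put $G=w^2(\nabla p+p\tilde b)+(1-w)^2(\nabla q+q\tilde c)$. By \eqref{eq:pq} and the product rule,
\begin{equation}\label{eq:square}
\begin{aligned}
\pt H-\dive G
&=2\nabla w\cdot\big[(1-w)(\nabla q+q\tilde c)-w(\nabla p+p\tilde b)\big]\\
&=2w(1-w)H\;\xi\cdot(\xi+\tilde c-\tilde b)\ \ge\ -\tfrac18H\,|\tilde c-\tilde b|^2,
\end{aligned}
\end{equation}
because $\xi\cdot(\xi+v)\ge-|v|^2/4$ and $w(1-w)\le1/4$. Integrate over $[0,T]\times\Omega$. The divergence contributes nothing; Appendix~\ref{app} writes out the routine cutoff for this step and for \eqref{eq:pq}. Since $\int H(0)=1/2$, Cauchy--Schwarz and \eqref{eq:square} give
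\[
\|p(T)-q(T)\|_{L^1}^2\le2\int\frac{(p-q)^2}{p+q}(T)=4-8\int H(T)\le\int_0^T\!\!\int H\,|\tilde c-\tilde b|^2 .
\]
Now $H\le p$ and $H\le q$. The triangle inequality in $L^2(H\,dx\,dt)$ and \eqref{eq:jensen} therefore yield
\[
\|p(T)-q(T)\|_{L^1}\le\|c-b\|_{L^2(\nu)}+2L\sqrt{2d\delta T}.
\]
As $\delta\to0$, we have $p(T)\to\mu(T)$ and $q(T)\to\nu(T)$ against bounded continuous functions. The lemma follows.
\end{proof}

\section{Proofs of main results}

\subsection*{Theorem \ref{thm:wup}}

\begin{proof}
Let $X^x$ solve \eqref{eq:sde} with $b=b^1$ and $X_0^x=x$. Write $P\psi(x)=\E\psi(X_T^x)$ for bounded continuous $\psi$. For $i=1,2$, apply Lemma~\ref{lem:key} with $\nu=m^i$ and with $\mu$ the law of \eqref{eq:sde} started from $m_i$. The drift errors are $0$ and $\cE$, so
\begin{equation}\label{eq:split}
\int\psi\,d\big(m^2(T)-m^1(T)\big)\le\int P\psi\,d(m_2-m_1)+\cE\,\|\psi\|_\infty .
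\end{equation}
Since $|P\psi|\le\|\psi\|_\infty$, this proves \eqref{eq:B}.

Next fix $x,y\in\R^d$ and $\kappa\in\{0,1\}$, and let
\[
h(t)=\Big(1-\frac{\kappa t}T\Big)e^{-Lt}\,(y-x).
\]
The process $X_t^x+h(t)$ starts at $y$ and solves \eqref{eq:sde} with drift $c(t,z)=b(t,z-h(t))-h'(t)$. At every point,
\[
|c-b|\le L|h|+|h'|\le\Big(\frac\kappa T+2Le^{-Lt}\Big)|x-y|.
\]
The factor in parentheses has $L^2(0,T)$ norm at most $\kappa/\sqrt T+\sqrt{2L}$. Lemma~\ref{lem:key}, applied to the laws of $X^y$ and $X^x+h$, gives
\begin{equation}\label{eq:shift}
\big|P\psi(y)-\E\psi\big(X_T^x+h(T)\big)\big|\le\Big(\frac\kappa{\sqrt T}+\sqrt{2L}\Big)\|\psi\|_\infty\,|x-y|.
\end{equation}
\begin{itemize}
\item For $\kappa=1$ we have $h(T)=0$, so $\Lip P\psi\le(T^{-1/2}+\sqrt{2L})\|\psi\|_\infty$. Inserting this in \eqref{eq:split} proves \eqref{eq:A}.
\item For $\kappa=0$ we have $|h(T)|\le|x-y|$, so $\Lip P\psi\le\Lip\psi+\sqrt{2L}\,\|\psi\|_\infty$. On the torus, a $1$-Lipschitz test function may be taken with $\|\psi\|_\infty\le R/2$. Then \eqref{eq:split} proves \eqref{eq:C}.\qedhere
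\end{itemize}
\end{proof}

\subsection*{Theorem \ref{thm:esm}}

\begin{proof}
First apply Theorem~\ref{thm:wup} with zero drifts to $\eta^\pi$ and $\uni$. By \eqref{eq:C}, $\bd_1(\eta^\pi(t),\uni)$ is nonincreasing. By \eqref{eq:diam} and \eqref{eq:A}, it is at least halved on each interval of length $R^2$. Thus $\bd_1(\eta^\pi(T),\uni)\le\lambda_T\,\bd_1(\pi,\uni)$.

The curve $m^2(t)=\eta^\pi(T-t)$ ends at $\pi$ and satisfies
\[
\pt m^2=-\Delta m^2=\Delta m^2+\dive\big(m^2(-2\nabla\log m^2)\big).
\]
Apply \eqref{eq:C} and \eqref{eq:A} to this curve and $m^1=m_g$, with $L=2\ell$ and $\cE\le2\sqrt{e_{nn}}$.
\end{proof}

\subsection*{Theorem \ref{thm:dsm}}

\begin{proof}
We pass through the empirical measure, as De Bortoli does in \cite{db}. Since $\bd_1(\pi^N,\hat\pi)\le\sqrt{2d\epsilon}$,
\[
\bd_1(\pi,m_g(T))\le\bd_1(\pi,\pi^N)+\sqrt{2d\epsilon}+\bd_1(\hat\pi,m_g(T)).
\]
Bound the last term by Theorem~\ref{thm:esm} with $\hat\pi$ in place of $\pi$. To finish, use $\lambda_T\le1$ and
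\[
\bd_1(\hat\pi,\uni)\le\bd_1(\pi^N,\uni)\le\bd_1(\pi^N,\pi)+\bd_1(\pi,\uni).\qedhere
\]
\end{proof}

\section{Discussion: why one inequality is enough}

\subsection{A bounded divergence removes the need for regularity}

The partial derivatives of $H$ in $p$ and $q$ lie in $[0,1]$, so $G$ is dominated by the two fluxes and no bound on $\log(q/p)$ is needed. Also, $H$ lies below \emph{both} densities, so each smoothing error in \eqref{eq:jensen} is measured against its own density. The entropy computation has neither property. A proof by Girsanov's theorem would first have to realize the weak solution $m^2$ as the law of a process, by a superposition principle \cite{trevisan}. It would then have to localize, because $\cE<\infty$ does not imply Novikov's condition.

\subsection{Sharpness and scope}

The shift $h$ closes the gap between $x$ and $y$ in a time of order $1/L$, at the price of a drift error of order $L|x-y|$. Its $L^2$ cost is therefore of order $\sqrt L\,|x-y|$ however large $T$ is. This order is optimal. For $b^1=b^2=-Lx$ on $\R$, the variable $X_T^x$ is Gaussian with mean $e^{LT}x$ and variance $(e^{2LT}-1)/L$. Take $m_1=\delta_x$ and $m_2=\delta_y$, and let $\varphi$ be the standard normal density. As $y\to x$,
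\[
\frac{\|m^2(T)-m^1(T)\|_{L^1}}{|x-y|}\to2\varphi(0)\sqrt{\frac L{1-e^{-2LT}}}\ \ge\ \frac12\max\Big(\frac1{\sqrt T},\sqrt{2L}\Big).
\]
So the coefficient of $\bd_1$ in \eqref{eq:A} is within a factor $4$ of the best possible.

Like the theorem of \cite{mzk}, our argument needs the same nondegenerate noise in both equations. It does not address the degenerate case or the decay in time treated in \cite{ckz}.

\appendix
\section{Technical details: the cutoff in Lemma \ref{lem:key}}\label{app}

On $\R^d$, write $\langle x\rangle=1+|x|$ and $\chi_n=\chi(\cdot/n)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near $0$. Then $\langle x\rangle|\nabla\chi_n|$ and $\Delta\chi_n$ are uniformly bounded and tend to $0$ pointwise. On the torus, take $\langle x\rangle=\chi_n=1$. The function
\[
k(t)=1+\int\frac{|c(t,y)|}{\langle y\rangle}\,\nu(t,dy)
\]
is integrable on $[0,T]$, because $|c|\le|c-b|+|b(t,0)|+L|y|$. Let $J=\nabla q+\Gamma_\delta\star(c\nu)$. The Gaussian decay of $\Gamma_\delta$ and its derivatives, together with $\langle y\rangle\le\langle x\rangle\langle x-y\rangle$, shows that $J(t,\cdot)$ is smooth when $k(t)<\infty$, and that
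\[
|J|+|\nabla J|\le C_\delta\,k(t)\langle x\rangle,\qquad
\int\frac{|J(t,x)|}{\langle x\rangle}\,dx\le C_\delta\,k(t).
\]
Test \eqref{eq:weak} with $f(y)=\chi_n(y)\Gamma_\delta(x-y)$. Dominated convergence gives
\[
q(t,x)=q(0,x)+\int_0^t\dive J(s,x)\,ds .
\]
All of this applies to $p$ as well. So $p$ and $q$ are absolutely continuous in $t$, and \eqref{eq:pq} and \eqref{eq:square} hold almost everywhere. Since $p,q$ are jointly continuous and positive, with bounded gradients, $\nabla w$ is locally bounded. Thus $\pt H$ and $\dive G$ are integrable on bounded subsets of $[0,T]\times\Omega$. Multiplying \eqref{eq:square} by $\chi_n$ and integrating gives
\[
\int\chi_nH(T)-\int\chi_nH(0)\ge-\int_0^T\!\!\int\nabla\chi_n\cdot G-\frac18\int_0^T\!\!\int H\,|\tilde c-\tilde b|^2 .
\]
Finally, $G/\langle x\rangle$ is integrable because $0\le w\le1$. The term with $\nabla\chi_n$ therefore tends to $0$ as $n\to\infty$.

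\end{document}
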